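# Lossless lifting: The models in which a Bayes estimator gives individual-level coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted prediction intervals condition on a point prediction instead of the full input. They have individual-level coverage when the law of the response is constant along the contours of the regression function, a condition that has so far been assumed. We determine the models in which it holds under every prior, that is, in which the posterior mean is always sufficient. For a scalar response these are the monotone likelihood ratio models. In higher dimensions we assume only a positive, continuous and identifiable likelihood, and find exactly three kinds: exponential families whose natural parameter is a projective function of the response, powers of affine functions, and three-outcome models built from plane cubic curves. Exact individual-level coverage for one coordinate at one level, under every smooth prior, already forces a model onto this list. For analytic models with continuous data of full rank, changing the loss function achieves nothing beyond a reparametrisation. For models on the list, we bound the individual-level coverage error of any trained predictor by its excess risk, with constants free of dimension.

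## 1 Introduction

An inexpensive way to quantify the uncertainty of a black-box predictor is to condition on its output. The output has few coordinates, so the conditional law of the response can be estimated however large the input is. The user, however, wants a guarantee for the input actually observed. We classify the models in which, for a Bayes estimator, the two kinds of conditioning always agree.

### 1.1 Notation

The response, or parameter, $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^k$. The input $X$ lies in an arbitrary sample space $\mathcal X$ and has density $p(x\mid\theta)$ with respect to a fixed measure. We use two assumptions:

- **(M1)** For every $x$, the function $\theta\mapsto p(x\mid\theta)$ is positive and continuous.
- **(M2)** Distinct values of $\theta$ give distinct laws of $X$.

A *prior* $\pi$ is a probability measure with compact support in $\Theta$. We write $\pi_x$ for the posterior and $f_\pi(x)=\mathbb E_\pi[\theta\mid X=x]$ for its mean. This is both the regression function and the Bayes estimator under squared error. The log-likelihood ratios are
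$$\ell_{xx'}(\theta)=\log p(x\mid\theta)-\log p(x'\mid\theta).$$
Two inputs are the same *outcome* if $\ell_{xx'}$ is constant. A function on $\Theta$ is *quasi-affine* if it is monotone along every segment. The letter $\lambda$ always denotes an affine function.

### 1.2 Motivation

Salnikov, Leonte and Michalewicz (2024) base their MAPS intervals on the *lifted* law, which is the law of the response given a trained prediction $\hat f(X)$. To obtain coverage given $X=x$, they assume *contour homoscedasticity*: the error distribution is the same at all points of a contour of the regression function. They leave non-asymptotic comparisons between the two kinds of coverage to future work.

Their main regression application is simulation-based inference, where $\hat f$ approximates $f_\pi$. There the assumption says that two data sets with the same posterior mean have the same posterior. The simulator is fixed by the science, whereas the prior is chosen by the user and may be revised. In supervised learning, a change of prior is a label shift. It is therefore natural to ask which simulators satisfy the assumption whatever the prior.

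The answer is delicate even for a normal sample. The posterior mean of $(\mu,\sigma^2)$ determines the posterior under every prior. The posterior mean of $(\mu,\sigma)$ does not (Example 1).

### 1.3 Related work

Informative distribution-free coverage given a continuous input is impossible in finite samples (Lei and Wasserman, 2014; Barber et al., 2021). Van der Laan and Alaa (2024) condition on a calibrated prediction instead. They observe that this approximates individual-level coverage when the heteroscedasticity depends on the mean.

Fearnhead and Prangle (2012) propose the posterior mean as a summary statistic, and Jiang et al. (2017) learn it with neural networks. It is known to be sufficient in natural exponential families, and to be insufficient in general; see Chen et al. (2021). For a scalar parameter, the role of monotone likelihood ratios is classical (Milgrom, 1981). The theorem of Darmois, Koopman (1936) and Pitman concerns the existence of a sufficient statistic of fixed dimension for independent samples. It does not apply to a single dependent observation, and it does not say whether a given estimator is sufficient. We know of no earlier classification for $k\ge2$.

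Two results from other fields are mathematically closest. In mechanism design, Kartik and Kleiner (2024) study utilities whose differences change sign across hyperplanes. Under closure with respect to mixtures, they find them to be essentially one-dimensional or affine. Log-likelihoods have no such closure, and our second and third families arise for that reason.

In web geometry, Graf and Sauer (1924) show that hexagonal webs of straight lines come from cubic curves. Lemma 2 is a form of their theorem. Its moment calculation is the classical one behind the converse of Abel's theorem (Griffiths, 1976; Pereira and Pirio, 2015). We give a full proof because we assume no differentiability, allow flat pieces, and know transversality at only one point.

### 1.4 Contributions

**Classification.** Theorem 2, our main result, lists all models with $k\geq 2$ satisfying (M1) and (M2) in which the posterior mean is sufficient for every prior. It assumes nothing about the sample space. Theorem 3 extends the conclusion to general loss functions for analytic models.

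**Coverage.** Theorem 1 shows that outside this list, for some smooth prior, no method that sees only the Bayes estimator gives intervals with exact individual-level coverage. Theorem 4 shows that inside the list, predictive accuracy controls the individual-level coverage error of any trained estimator.

### 1.5 Paper outline

Section 2 connects coverage, sufficiency and monotonicity. Section 3 states the classification. Section 4 treats trained estimators. The proofs are in the appendices.

## 2 Lossless models

**Definition 1.** The model is *lossless* if, for every prior $\pi$ and all $x,x'\in\mathcal X$,
$$f_\pi(x)=f_\pi(x')\quad\Longrightarrow\quad \pi_x=\pi_{x'}.$$

This is contour homoscedasticity for a vector response, required under every prior. It looks much stronger than the validity of one interval, but the two are equivalent.

**Theorem 1.** *Assume (M1), and fix $\alpha\in(0,1/2)$ and a coordinate $j$. The following are equivalent.*

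*(i) For every prior with a smooth density, there is a map $I$ from $\mathbb R^k$ to intervals such that*
$$\mathbf{Pr}\big(\theta_j\in I(f_\pi(x))\mid X=x\big)=1-\alpha\quad\text{for all }x\in\mathcal X .$$

*(ii) The model is lossless.*

*(iii) Every $\ell_{xx'}$ is quasi-affine.*

The rule $I$ in (i) may use the whole vector $f_\pi(x)$ and full knowledge of the model. So the obstruction applies to component-wise MAPS intervals, and no amount of calibration data removes it.

If $\mathcal X$ is countable, Definition 1 is ordinary sufficiency. The next result shows that null sets play no role for continuous data either.

**Proposition 1.** *Assume (M1). Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, and let $p(\cdot\mid\theta)$ be a $C^1$ Lebesgue density for each $\theta$. If under every prior $\pi_x$ is almost everywhere a measurable function of $f_\pi(x)$, then the model is lossless.*

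See Appendix A for both proofs. For $k=1$, condition (iii) says that the outcomes can be ordered so that the model has a monotone likelihood ratio. This is a large nonparametric class. For $k\geq 2$ the same condition is rigid.

## 3 Classification of lossless models

**Definition 2.** A model is *projective exponential* if
$$p(x\mid\theta)=h(\theta)\exp\{\lambda_x(\theta)/\lambda_0(\theta)\},\qquad \lambda_0>0\text{ on }\Theta. \tag{E}$$
It is *power-affine* if, for some $\kappa\ne0$,
$$p(x\mid\theta)=h(\theta)\,\lambda_x(\theta)^{\kappa},\qquad \lambda_x>0\text{ on }\Theta. \tag{P}$$
It is *cubic* if $k=2$, there are exactly three outcomes, and the log-odds $(u_1,u_2,u_3)=(\ell_{23},\ell_{31},\ell_{12})$ satisfy
$$du_i=c\,\frac{dy-m_i\,ds}{G'(m_i)},\qquad G(m)=F(m,\,y-ms), \tag{C}$$
near each point of $\Theta$, in some affine coordinates $(s,y)$. Here $c\neq0$ is a constant, $F$ is a real polynomial of total degree three, and $m_1,m_2,m_3$ are three distinct simple real roots of $G$, depending continuously on $(s,y)$.

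To read (C), identify the line $y=ms+q$ with the point $(m,q)$. Three lines of the curve $F=0$ pass through each parameter value. The form in (C) equals $c\,dq/F_m$, so each log-odds is an abelian integral along that curve. For a nonsingular cubic it is an elliptic integral. The three forms sum to zero because $\sum_i 1/G'(m_i)=\sum_i m_i/G'(m_i)=0$. Hence any cubic yields such a model near a point where $G$ has three simple real roots.

**Theorem 2.** *Assume (M1) and (M2), and let $k\ge2$. The model is lossless if and only if it is projective exponential, power-affine or cubic.*

Appendix B proves the required facts about three functions, and Appendix C deduces the theorem. We illustrate each family.

**Example 1 (Normal samples).** For $n$ independent $\mathcal N(\mu,\sigma^2)$ observations,
$$p(x\mid\mu,\sigma^2)=h(\mu,\sigma^2)\exp\Big\{\frac{\mu\sum_i x_i-\sum_i x_i^2/2}{\sigma^2}\Big\}.$$
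With $\theta=(\mu,\sigma^2)$ this is (E). With $\theta=(\mu,\sigma)$, take $x=(1,0,\dots,0)$ and $x'=-x$. Then $\ell_{xx'}=2\mu/\sigma^2$ has a strict maximum at $\sigma=2$ on the line $\mu=\sigma-1$, so the model is not lossless.

**Example 2 (Mixtures and Student errors).** One draw from a mixture with unknown weights is (P) with $\kappa=1$. A $d$-variate Student vector with $\nu$ degrees of freedom, location $\mu\mathbf 1$ and scale matrix $\sigma^2\mathbf I$ has density proportional to
$$\sigma^{\nu}\Big\{\nu\sigma^2+\sum_i(x_i-\mu)^2\Big\}^{-(\nu+d)/2}.$$
This is (P) for $\theta=(\mu,\,d\mu^2+\nu\sigma^2)$.

**Example 3 (Roots of a cubic).** Let $\Theta$ be a disc on which $t^3-\theta_1t-\theta_2$ has real roots $t_1<t_2<t_3$. Give three outcomes probabilities proportional to $(1,e^{t_1},e^{-t_3})$. Since $t_1+t_2+t_3=0$, the log-odds are the three roots, up to sign. This is (C) with $F(m,q)=m^3+q$. The level lines $t\theta_1+\theta_2=t^3$ do not form a pencil, so the model is neither (E) nor (P).

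**Corollary 2.1.** *Under the assumptions of Theorem 2, let $\Theta=\mathbb R^k$. The model is lossless if and only if $p(x\mid\theta)=h(\theta)\exp\lambda_x(\theta)$. In particular, if $X=\theta+\epsilon$ and $\epsilon$ has a positive continuous density, the model is lossless if and only if $\epsilon$ is Gaussian.*

For $k=1$, by contrast, every positive log-concave noise density is lossless.

**Corollary 2.2.** *Under the assumptions of Theorem 2, the model of $n\ge2$ independent replicates is lossless if and only if the original model is projective exponential.*

### 3.1 Other loss functions

One might hope to avoid Theorem 2 by training with a different loss.

**Definition 3.** Let the actions $a$ range over an open convex subset of $\mathbb R^k$. A loss $\mathcal L(a,\theta)$ is *regular* if:

- it is differentiable and strictly convex in $a$;
- for each $\theta_0$, the function $\mathcal L(\cdot,\theta_0)$ has a minimiser $a_0$, and $\theta\mapsto\nabla_a\mathcal L(a_0,\theta)$ is continuous and injective near $\theta_0$.

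Examples are squared error in any parametrisation, $\|a-\theta\|^r$ with $r>1$, and coordinate-wise expectile losses.

**Theorem 3.** *Assume (M2) and let $k\ge2$. Let $\mathcal X\subseteq\mathbb R^d$ be open and $\log p$ real-analytic on $\mathcal X\times\Theta$. Suppose that $\nabla_x\nabla_\theta^{\top}\log p$ has rank $k$ at some point. The following are equivalent.*

*(i) For some regular loss, the Bayes estimator determines the posterior under every finitely supported prior.*

*(ii) There is a continuous injection $\eta:\Theta\to\mathbb R^k$ such that*
$$p(x\mid\theta)=h(\theta)\exp\lambda_x(\eta(\theta))\quad\text{or}\quad p(x\mid\theta)=h(\theta)\,\lambda_x(\eta(\theta))^{\kappa},$$
*where in the second case $\kappa\neq0$ and $\lambda_x\circ\eta>0$.*

The models in (ii) are the $\alpha$-families of information geometry (Amari and Nagaoka, 2000), also called $q$-exponential families. Theorem 3 thus characterises them by sufficiency, from a single observation. See Appendix D for the proof.

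For instance, let $X=\theta+\epsilon$ in $\mathbb R^2$ with independent logistic errors. Each coordinate alone is lossless. However, the log-ratios span an infinite-dimensional space, and any fixed non-zero power of the ratios spans a tensor product of dimension at least four. So (ii) fails and no regular loss works, although $X$ itself is two-dimensional.

## 4 Individual-level coverage of a trained estimator

A trained network only approximates $f_\pi$. Let $\mathcal X$ be standard Borel, let $\hat f$ be any fixed measurable predictor, and write $\psi(\hat f(X))=\mathbb E[\theta\mid\hat f(X)]$ for its debiased version. Its excess risk satisfies
$$\mathcal E:=\mathbb E\|\psi(\hat f(X))-f_\pi(X)\|^2\le\mathbb E\|\theta-\hat f(X)\|^2-\mathbb E\|\theta-f_\pi(X)\|^2 .$$

**Theorem 4.** *Assume (M1) and let the model be lossless. Suppose that, for every unit vector $v$, the posterior density of $\langle v,\theta\rangle$ is always at most $K$. Then every measurable prediction set $C=C(\hat f(X))$ satisfies*
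$$\mathbb E\,\big|\mathbf{Pr}(\theta\in C\mid X)-\mathbf{Pr}(\theta\in C\mid\hat f(X))\big|\le(2K^2\mathcal E)^{1/4}.$$
*If $k=1$, or if the model is (E) with constant $\lambda_0$, then the bound $(8K^2\mathcal E)^{1/2}$ also holds.*

Since $1/K$ is a posterior length scale, $K^2\mathcal E$ is a relative excess risk. The theorem assumes no smoothness of $\hat f$ or of the lifted law. Given the calibration set, it applies to MAPS intervals for a scalar response, and it bounds individual-level coverage in terms of lifted coverage. See Appendix E for the proof.

## Conclusion

For a scalar response, conditioning on the Bayes estimator is exact under every prior in all monotone likelihood ratio models. For a vector response it is exact only in three rigid families, and the parametrisation of the training target matters.

The negative results exhibit some prior for which lifting loses information. They do not say that it does so for every prior, or that the loss is large in big samples. We have not treated likelihoods with zeros, losses that are not strictly convex, or summaries with more than $k$ outputs.

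## Appendix A. Proofs for Section 2

Write $r=p(x\mid\cdot)/p(x'\mid\cdot)$, so that $\pi_x$ is proportional to $r\,\pi_{x'}$.

### A.1 Proof of Theorem 1

**Step I: (iii) implies (ii).** Let $c=\int r\,d\pi_{x'}$ and suppose $\pi_x\ne\pi_{x'}$. The sets $\{r>c\}$ and $\{r<c\}$ are disjoint, open, convex and of positive $\pi_{x'}$-mass. So some affine $\lambda$ is positive on the first and negative on the second. Then
$$\lambda(f_\pi(x))-\lambda(f_\pi(x'))=c^{-1}\int\lambda\,(r-c)\,d\pi_{x'}>0. \tag{A.1}$$

**Step II: (ii) implies (i).** The equal-tailed posterior interval for $\theta_j$ is exact, and it depends on $x$ only through $f_\pi(x)$.

**Step III: (i) implies (iii).** Suppose $r$ is not monotone on some segment. After exchanging $x$ and $x'$ if needed, there are three collinear points with $r$ strictly largest at the middle one. Move them slightly so that $\theta_j$ is not constant on their line.

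Choose $c$ below the middle value and above the other two. On that line, let $\theta^\pm$ be the endpoints of the component of $\{r>c\}$ containing the middle point. Then $r(\theta^\pm)=c$, and $r(\theta^0)>c$ at $\theta^0=(\theta^-+\theta^+)/2$.

Fix $w\in(\alpha,1/2)$ and a small closed ball $B$ about $0$. For $z\in B$, take the prior on $\theta^-,\theta^0+z,\theta^+$ for which $\pi_{x'}$ has weights $(w,1-2w,w)$. Then $\pi_x$ has weights $(\tau_zw,1-2\tau_zw,\tau_zw)$ with $\sup_B\tau_z<1$, and
$$f_\pi(x)-f_\pi(x')=2w(1-\tau_z)\,z .$$

Convolve these priors with a smooth bump of small radius. By uniform continuity, the following hold for some $\tau<1$.

- For $z\in\partial B$, we have $\langle f_\pi(x)-f_\pi(x'),z\rangle>0$.
- For all $z\in B$, each outer bump has $\pi_{x'}$-mass greater than $\alpha$, and $d\pi_x/d\pi_{x'}\le\tau$ on it.
- For all $z\in B$, the projections of the three bumps on the $j$th axis are disjoint and keep their order.

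The first property and Brouwer's theorem give $z\in B$ with $f_\pi(x)=f_\pi(x')$. For this prior, $x$ and $x'$ receive the same interval. If its miscoverage at $x'$ is $\alpha$, it meets the projections of both outer bumps, and so it contains that of the middle one. Its miscoverage at $x$ is then at most $\tau\alpha<\alpha$. Hence (i) fails. ∎

### A.2 Proof of Proposition 1

Fix distinct points $\theta^\pm$ and $\theta^0=t\theta^-+(1-t)\theta^+$, with $0<t<1$. We use priors with exactly these three atoms, and first note the following.

(†) If $r$ is not monotone on the three points, some such prior gives $x$ and $x'$ the same mean.

Indeed, take $c$ strictly between $r(\theta^0)$ and both outer values. Let $\pi_{x'}$ have weights proportional to $(t,1,1-t)/|r-c|$. Then $(r-c)\pi_{x'}$ annihilates affine functions.

Put $\Gamma=(a,b)$, where
$$a(x)=\log\frac{p(x\mid\theta^0)}{p(x\mid\theta^-)},\qquad b(x)=\log\frac{p(x\mid\theta^+)}{p(x\mid\theta^0)}.$$
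The posterior and $\Gamma$ determine each other. The mean $f$, measured along the line, is a smooth function of $\Gamma$ with positive partial derivatives. By hypothesis, $\Gamma=g(f)$ almost everywhere.

Near a point where $\nabla f\ne0$, use $f$ as a coordinate. Fubini's theorem and continuity show that $\Gamma$ is there a $C^1$ function of $f$, equal to $g$ almost everywhere. Consequently:

(∗) Two points with $\nabla f\neq 0$ and the same value of $f$ have the same $\Gamma$ and the same $d\Gamma/df$.

**Step I: Directional derivatives satisfy $a'b'\ge0$.** Otherwise $a'b'<0$ along a segment $J\subset\mathcal X$, so $\Gamma$ is injective on $J$. By (†), some prior gives both ends of $J$ the same $f$. If $f$ were not constant on $J$, Sard's theorem would give two regular points of $J$ with the same $f$, against (∗). So $f$ is constant on $J$.

A second prior, with very little mass at $\theta^-$, has a mean $\tilde f$ with non-zero derivative along $J$ at its midpoint. Near that point $\Gamma$ is a function of $\tilde f$, so it takes values in $\Gamma(J)$. Thus $f$ is constant on an open set on which $\Gamma$ is not. This contradicts the hypothesis.

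**Step II: Equal means give equal posteriors.** Let $f(x)=f(x')$, and join $x$ to $x'$ by a $C^1$ path. By Step I, $\|\Gamma'\|$ is at most a constant times $|f'|$ along the path. By (∗), $\Gamma'=\gamma(f)f'$ for a bounded Borel function $\gamma$. Therefore
$$\Gamma(x')-\Gamma(x)=\int_{f(x)}^{f(x')}\gamma=0 .$$
By (†), every ratio is monotone on the three points. This is (iii) of Theorem 1. ∎

## Appendix B. Three quasi-affine functions

All functions in this appendix are continuous and quasi-affine on $\Theta$. Let $N(u)$ be the relatively closed set of points near which $u$ is not constant.

### B.1 Preliminary results

**Lemma 1.** *For $\theta\in N(u)$, the lines through $\theta$ along which $u$ is constant near $\theta$ make up a hyperplane $H_u(\theta)$, called the leaf at $\theta$. The function $u$ is constant on $H_u(\theta)\cap\Theta$. Every point of that set lies in $N(u)$ and has the same leaf, and $H_u$ is continuous on $N(u)$. Each set $\{u>t\}$ is empty, is $\Theta$, or is the part of $\Theta$ on one side of a leaf.*

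*Proof.* The sets $\{u>t\}$ and $\{u\le t\}$ are convex, and the first is open. If both are non-empty, separation gives $\{u>t\}=\Theta\cap\{\lambda>0\}$. By continuity, $u=t$ on $\Theta\cap\{\lambda=0\}$. At any point of this set, $u$ fails to be locally constant along every transversal line. The same holds with $\{u<t\}$ in place of $\{u>t\}$.

A point $\theta\in N(u)$ lies in the closure of one of these two sets for $t=u(\theta)$. This proves everything except continuity. If $\theta_n\to\theta$ in $N(u)$, then $u$ is constant near $\theta$ on any limit of the hyperplanes $H_u(\theta_n)$. That limit must therefore be $H_u(\theta)$. ∎

In particular, distinct leaves of $u$ do not meet in $\Theta$. The leaves of the restriction of $u$ to a plane are the traces of those leaves of $u$ that do not contain the plane.

Two functions *cross* at $\theta$ if both have leaves there and the leaves differ. A *triple* consists of three functions with $u_1+u_2+u_3=0$.

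Suppose $u_1$ and $u_2$ cross at $\theta$, with leaves $H_1$ and $H_2$. Then $u_3$ is constant on $H_1\cap H_2$. It is not locally constant along any line through $\theta$ that lies in exactly one of $H_1$ and $H_2$. So $u_3$ has a third, distinct leaf at $\theta$, which contains $H_1\cap H_2$. We then say that the triple crosses at $\theta$.

### B.2 The plane

**Lemma 2.** *Let $k=2$. A triple that crosses at one point crosses at every point. Take affine coordinates $(s,y)$ centred at any point, with no leaf there vertical, and let $m_i(q)$ be the slope of the leaf of $u_i$ through $(0,q)$. Then, for small $q$, the function $F(m,q)=\prod_i\{m-m_i(q)\}$ is a polynomial of total degree three, and for some $c\ne0$,*
$$\frac{d}{dq}u_i(0,q)=\frac{c}{D_i},\qquad D_i=\prod_{j\ne i}(m_i-m_j)=F_m(m_i(q),q). \tag{B.1}$$
*Consequently, the $u_i$ are real-analytic and satisfy (C).*

*Proof.* **Step I: Derive the moment identities.** Centre the coordinates at a point of $\bigcap_iN(u_i)$, with no leaf there vertical. On a small square $Q=(-\delta,\delta)^2$, the slope $m_i$ is a bounded continuous function on $N(u_i)\cap\overline Q$.

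Write $u_i$ as a constant plus an integral of the indicators $\mathbb I(u_i>t)$ over a bounded range of $t$. Each indicator that is non-constant on $Q$ has distributional derivatives $\partial_y=\nu_t$ and $\partial_s=-m_i\nu_t$. Here $\nu_t$ is, up to sign, the measure $ds$ on a leaf.

Hence $\rho_i=\partial_yu_i=\int\nu_t\,dt$ is a finite signed measure carried by $N(u_i)$, and $\partial_su_i=-m_i\rho_i$. The slope is constant on a leaf, and the derivative of $\nu_t$ along its own leaf is zero. Therefore
$$\partial_s(m_i^{\,n}\rho_i)+\partial_y(m_i^{\,n+1}\rho_i)=0\qquad(n\ge0).$$

Let $S_n=\sum_im_i^{\,n}\rho_i$. Since $\sum_iu_i=0$, we have $S_0=S_1=0$. Also $\partial_yS_{n+1}=-\partial_sS_n$, so
$$\partial_y^{\,n+1}S_{n+2}=0\qquad(n\ge0). \tag{B.2}$$
In particular, $S_2=\mu(ds)\,dy$ for a finite signed measure $\mu$.

**Step II: Describe the triple near a crossing point.** Suppose the triple crosses at the origin. Shrink $Q$ so that the three slopes lie in disjoint compact intervals. Extend them continuously to $\overline Q$, with values in those intervals.

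The equations $S_0=S_1=0$ give $\rho_i=S_2/D_i$. Pairing this identity with a non-zero test function $\zeta(y)\ge0$ gives
$$\Big(\int\frac{\zeta(y)}{D_1(s,y)}\,dy\Big)\mu(ds)=-\Big(\int\zeta'(y)\,u_1(s,y)\,dy\Big)ds .$$
So $\mu=c(s)\,ds$ with $c$ continuous. Hence each $u_i$ is $C^1$, with $\partial_yu_i=c(s)/D_i$.

If $c(0)=0$, then $u_1$ would be constant on the vertical axis near the origin, against Lemma 1. So we may shrink $Q$ until $c$ has no zeros. Every point of $Q$ is then a crossing point, $S_2\neq0$ there, and (B.1) holds with $c=c(0)$.

Next, $S_{n+2}=c(s)\sum_im_i^{\,n+2}/D_i=c(s)h_n$, where $h_n$ is the complete homogeneous symmetric polynomial of degree $n$ in the slopes. By (B.2) and continuity, $h_n(0,q)$ is a polynomial in $q$ of degree at most $n$. The elementary symmetric polynomials are
$$h_1,\qquad h_1^2-h_2,\qquad h_1^3-2h_1h_2+h_3 .$$
They have degrees at most $1$, $2$ and $3$ in $q$, so $F$ has total degree three.

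The roots $m_i(q)$ are simple and hence analytic. Near the origin, $u_i(s,y)=u_i(0,q)$, where $q$ solves $y=q+m_i(q)s$. So $u_i$ is analytic and $du_i=c\,dq/F_m$. The relations $F_m\,dm+F_q\,dq=0$ and $dq+s\,dm=dy-m\,ds$ turn this into (C).

**Step III: Show that the crossing points form a closed set.** Suppose the origin is a limit of crossing points but is not one. It lies in every $N(u_i)$, and its three leaves coincide. Take this common leaf to be $y=0$, and choose $\delta$ so small that $(-2\delta,2\delta)\times\{0\}\subset\Theta$.

No other leaf meets this segment, so $|m_i|\le|y|/\delta$ on $N(u_i)\cap Q$. For $0<\varepsilon<\delta$, it follows that
$$2\varepsilon\,\|\mu\|=|S_2|\big(Q\cap\{|y|<\varepsilon\}\big)\le(\varepsilon/\delta)^2\sum_i|\rho_i|(Q).$$
Letting $\varepsilon\to0$ gives $S_2=0$ on $Q$. This contradicts Step II at the crossing points in $Q$. The set of crossing points is thus open and closed, so it equals $\Theta$. ∎

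### B.3 Higher dimensions

**Lemma 3.** *Let $k\ge2$. A triple that crosses at one point crosses at every point, and its members are real-analytic. Near any $\theta_0$, in suitable affine coordinates $(s,y,z)$ centred there, with $z\in\mathbb R^{k-2}$, the leaves of $u_i$ have equations*
$$y-m_i(q)\,s-q\,\lambda=0,\qquad\lambda=1+\langle\beta,z\rangle, \tag{B.3}$$
*for a vector $\beta$ that does not depend on $i$. Thus $u_i(s,y,z)=u_i(s/\lambda,y/\lambda,0)$ near $\theta_0$.*

*Proof.* Let the triple cross at $\theta_0$, with leaves $H_i$, and let $\theta_1\in\Theta$. If $\theta_1\in H_1\cap H_2$, it has the same leaves. Otherwise apply Lemma 2 in a plane through $\theta_0$ and $\theta_1$ that is complementary to $H_1\cap H_2$. In both cases the triple crosses at $\theta_1$.

Now let $\theta_0$ be arbitrary. Choose coordinates with $H_1\cap H_2=\{s=y=0\}$ and with the $y$-axis in no leaf. For small $q$, the leaf of $u_i$ through $(0,q,0)$ is
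$$y=q+m_i(q)s+\langle b_i(q),z\rangle,\qquad b_i(0)=0 .$$

For a basis vector $e$ of $\mathbb R^{k-2}$, apply Lemma 2 in the planes $z=0$ and $z=se$. The slopes in the second plane are $m_i+\langle b_i,e\rangle$. The left side of (B.1) is the same in both planes, and the slopes agree at $q=0$. So $c$, and then each $D_i$, is the same in both.

Since $(m_2-m_3)^2=-D_2D_3/D_1$, and cyclically, the differences of the slopes agree as well. Thus $\langle b_i,e\rangle$ does not depend on $i$. In each plane the sum of the slopes is affine in $q$, so $\langle b_i,e\rangle$ is a multiple of $q$. This gives $b_i(q)=q\beta$ and (B.3). These leaves fill a neighbourhood of the origin, and the remaining claims follow. ∎

Fix a point $\theta_0$ from now on. Call a member of a crossing triple *straight* if the equations of its leaves near $\theta_0$ span a two-dimensional space, and *curved* otherwise. By (B.3), it is straight exactly when $m_i(q)$ is affine. The equations for a curved member span $V=\operatorname{span}(s,y,\lambda)$.

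**Lemma 4.** *Consider a crossing triple.*

*(a) If one member is curved, then at least two are. Any crossing triple that shares a curved member with it has the same other two members, up to order and additive constants.*

*(b) If all members are straight, then on $\Theta$ either $u_i=\lambda_i/\lambda_0$ for all $i$, with $\lambda_0>0$, or*
$$(u_1,u_2,u_3)=\kappa\Big(\log\frac{\lambda_2}{\lambda_3},\ \log\frac{\lambda_3}{\lambda_1},\ \log\frac{\lambda_1}{\lambda_2}\Big),\qquad\lambda_1,\lambda_2,\lambda_3>0 .$$

*Proof.* (a) The first claim holds because $m_1+m_2+m_3$ is affine in $q$.

Let two crossing triples share the curved member $u_1$. They then have the same space $V$. So near $\theta_0$ both are determined by their restrictions to the plane $z=0$, and both restrictions cross. Choose the $y$-axis in that plane outside all their leaves at $\theta_0$. Lemma 2 gives pairs $(F,c)$ and $(\tilde F,\tilde c)$.

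By (B.1), both $\tilde cF-c\tilde F$ and its derivative in $m$ vanish on the arc $(m_1(q),q)$. So $\tilde cF-c\tilde F$ is divisible by the square of the irreducible polynomial of that arc. The arc is not straight, so this square has degree at least four. Hence $\tilde cF=c\tilde F$.

Both cubics are monic in $m$, so $F=\tilde F$ and $c=\tilde c$. By (B.1), the claim holds near $\theta_0$. By analyticity it holds on $\Theta$.

(b) Write $m_i(q)=a_i+b_iq$, where the $a_i$ are distinct, and put $a_{ij}=a_i-a_j$ and $b_{ij}=b_i-b_j$. In the plane $z=0$ we have
$$u_i(s,y)=u_i(0,q_i),\qquad q_i=\frac{y-a_is}{1+b_is}.$$
Let $\Delta=a_{12}b_{13}-a_{13}b_{12}$, which is invariant under cyclic permutations of the indices.

If $\Delta=0$, then $b_i=b_0+\gamma a_i$ for some $b_0$ and $\gamma$. Integrating (B.1) shows that $u_i$ is a constant plus a multiple of
$$\frac{q_i}{1+\gamma q_i}=\frac{y-a_is}{1+b_0s+\gamma y}.$$

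If $\Delta\ne0$, put $\lambda_{ij}=a_{ij}+b_{ij}y+(a_ib_j-a_jb_i)s$, so that $a_{ij}+b_{ij}q_i=\lambda_{ij}/(1+b_is)$. Integrating (B.1) gives
$$u_1=\frac c\Delta\log\Big|\frac{\lambda_{13}}{\lambda_{12}}\Big|+\text{const},$$
and cyclically.

With Lemma 3, this proves the formulas near $\theta_0$. The identities $\lambda_0u_i=\lambda_i$, or $\lambda_3e^{u_1/\kappa}=\lambda_2$ and its cyclic versions, extend to $\Theta$ by analyticity. If a denominator vanished in $\Theta$, its numerator would vanish on the same hyperplane, and that member would be constant. So the denominators keep their sign. ∎

We also need the following uniqueness fact. It follows by regarding affine functions as linear forms on $\mathbb R^{k+1}$ and comparing the poles and residues of differentials.

**(U)** A non-constant function cannot have both forms $\lambda/\lambda'$ and $\kappa\log(\lambda/\lambda')$. In the first form it determines $\lambda'$ up to scale. In the second it determines $(\kappa,\lambda,\lambda')$ up to rescaling the affine functions and passing to $(-\kappa,\lambda',\lambda)$.

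## Appendix C. Proof of Theorem 2 and its corollaries

### C.1 Proof of Theorem 2

**Step I: Show that the three families are lossless.** In (E) and (P), each $\ell_{xx'}$ is a monotone function of a ratio of affine functions with positive denominator. Such a ratio is quasi-affine.

In (C), $du_i$ never vanishes, and it annihilates the line of slope $m_i$, along which $m_i$ is constant. On any segment, the zero set of the derivative of $u_i$ is therefore open and closed. So $u_i$ is monotone there. In all three cases Theorem 1 applies.

From now on let the model be lossless, so that every $\ell_{xx'}$ is quasi-affine.

**Step II: Find a crossing triple.** Fix an outcome $1$. By (M2), the functions $\ell_{x1}$ separate the points of $\Theta$. Some $\ell_{21}$ is non-constant and so has a leaf. As $k\ge2$, this leaf contains a segment of $\Theta$, on which some $\ell_{31}$ is non-constant. At a point where $\ell_{31}$ is not locally constant along the segment, the two functions cross.

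By Lemma 3, the triple $(\ell_{23},\ell_{31},\ell_{12})$ crosses everywhere. Hence:

(‡) For every outcome $x\ne1$, the function $\ell_{x1}$ crosses $\ell_{12}$ or $\ell_{13}$.

Indeed, $\ell_{x1}$ has a leaf at some point, and that leaf cannot equal both of theirs. The same statement holds for any crossing triple, with any labelling.

**Step III: Show that a curved member forces the cubic case.** Suppose some crossing triple of log-ratios has a curved member. By Lemma 4(a), we can label its outcomes so that $\ell_{12}$ and $\ell_{13}$ are curved. Let $x$ be a fourth outcome, and work up to additive constants.

If $\ell_{x1}$ crosses $\ell_{12}$, Lemma 4(a) gives $\ell_{x1}\in\{\ell_{31},\ell_{23}\}$. As $x\ne3$, this means $\ell_{x1}=\ell_{23}$. Likewise, if $\ell_{x1}$ crosses $\ell_{13}$, then $\ell_{x1}=\ell_{32}$.

By (‡), one of these cases occurs. Either conclusion makes $\ell_{x1}$ cross both functions. So $\ell_{23}=\ell_{32}$, which is impossible because $\ell_{23}$ is non-constant.

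There are therefore exactly three outcomes. Their log-ratios are all constant on a flat of dimension $k-2$, so (M2) gives $k=2$. By Lemma 2, the model is cubic.

**Step IV: Treat the straight case.** Otherwise Lemma 4(b) applies to every crossing triple.

Suppose first that the triple of Step II has the first form, with denominator $\lambda_0$. By (‡) and (U), every $\ell_{x1}$ equals $\lambda_x/\lambda_0$ for some $\lambda_x$. This is (E), with $h=p(1\mid\cdot)$.

Suppose instead that $\ell_{ij}=\kappa\log(\lambda_i/\lambda_j)$ for $i,j\le3$. The functions $\lambda_1,\lambda_2,\lambda_3$ are linearly independent, since otherwise the triple would not cross. Let $x\neq1$. By (‡) and symmetry, assume that $\ell_{x1}$ crosses $\ell_{12}$. Lemma 4(b) and (U) leave two possibilities:
$$\ell_{x1}=\kappa\log(\lambda_x/\lambda_1),\qquad\text{or}\qquad \ell_{x1}=\kappa\log(\lambda_2/\lambda')\ \text{ with }\lambda'\not\propto\lambda_1 . \tag{C.1}$$

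In the second case the leaves of $\ell_{x1}$ span a pencil containing $\lambda_2$, while those of $\ell_{13}$ do not. So $\ell_{x1}$ crosses $\ell_{13}$ too, and (C.1) also holds with $\lambda_3$ in place of $\lambda_2$. Comparing the two representations by (U) gives $\lambda'\propto\lambda_1$ or $\lambda_2\propto\lambda_3$. Both are false.

So the first case of (C.1) holds for every $x$. This is (P). ∎

### C.2 Proofs of the corollaries

For Corollary 2.1, disjoint hyperplanes in $\mathbb R^k$ are parallel. So no member of a crossing triple is curved, and the model is (E) or (P). A positive affine function on $\mathbb R^k$ is constant. This rules out (P) and makes $\lambda_0$ constant in (E).

If $\epsilon$ has density $g$, it follows that every first difference of $\log g$ is affine. A continuous function whose third differences all vanish is a polynomial of degree at most two, so $g$ is Gaussian. The converses are immediate.

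For Corollary 2.2, form (E) is preserved by replication. Conversely, let the replicated model be lossless. Fixing all but one replicate shows that the original model is lossless, so it has a crossing triple of outcomes $1,2,3$.

With the remaining replicates fixed, $(1,1)$, $(2,2)$, $(3,3)$ and $(1,2)$ are four distinct outcomes. So the replicated model is not cubic. Its log-ratios include both $\ell_{12}$ and $2\ell_{12}$, which by (U) excludes (P). It is therefore (E), and so is the original model. ∎

## Appendix D. Proof of Theorem 3

Suppose (ii) holds, and take the regular loss $\|a-\eta(\theta)\|^2$. For every ratio $r$ and every $c>0$, the function $r-c$ has the sign of an affine function of $\eta$. The calculation (A.1) then gives (i).

Now suppose (i) holds. By the rank condition, there are a point $x_0$ and directions $e_1,\dots,e_k$ such that
$$\phi(\theta)=\big(\partial_{e_j}\log p(x_0\mid\theta)\big)_{j\le k}$$
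is an analytic diffeomorphism from an open set $U\subseteq\Theta$ onto a ball.

Fix $\theta_0\in U$ and put $\Psi=\nabla_a\mathcal L(a_0,\cdot)$. By invariance of domain, $\Psi$ is a homeomorphism from a neighbourhood of $\theta_0$ in $U$ onto a ball $B$ about $0$.

**Step I: Derive a sign condition.** Let $g=\ell_{xx'}\circ\Psi^{-1}-\ell_{xx'}(\theta_0)$. We claim that
$$g(z)\,g(z')\le0\quad\text{whenever $z,z'\in B$ lie on opposite rays from }0. \tag{D.1}$$
If not, the intermediate value theorem gives such a pair with $g(z)=g(z')\ne0$. Choose a prior with atoms $\Psi^{-1}(z)$, $\theta_0$ and $\Psi^{-1}(z')$ such that $\int\Psi\,d\pi_{x'}=0$.

Passing to $\pi_x$ multiplies both outer weights by the same factor, which differs from one. So $\pi_x\ne\pi_{x'}$, while $\int\Psi\,d\pi_x=0$. By strict convexity both Bayes estimates equal $a_0$. This contradicts (i).

**Step II: Show that $\phi$ straightens the model.** Apply (D.1) to $\ell_{x_0+te,\,x_0}/t$, with $e=\sum_j\xi_je_j$, and let $t\to0$. With $\Phi=\phi\circ\Psi^{-1}-\phi(\theta_0)$, this gives
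$$\langle\xi,\Phi(z)\rangle\,\langle\xi,\Phi(z')\rangle\le0\quad\text{for all }\xi\in\mathbb R^k .$$
So the non-zero vectors $\Phi(z)$ and $\Phi(z')$ point in opposite directions. Thus $\Phi$ maps each diameter of $B$ into a line through $0$, with its two halves on opposite sides. Every line through $0$ arises in this way, because $\Phi(B)$ is a neighbourhood of $0$.

Suppose $\ell_{xx'}\circ\phi^{-1}$ is not monotone on a segment. Being analytic, it has a strict local extremum along the segment. Choose $\theta_0$ so that the extremum is at $\phi(\theta_0)$. On the corresponding diameter, $g(z)g(-z)>0$ for small $z\ne0$, against (D.1).

Hence the model restricted to $U$ and parametrised by $\phi$ is lossless, by Theorem 1.

**Step III: Extend to $\Theta$.** By the rank condition, the restricted model has infinitely many outcomes. By Theorem 2 it is (E) or (P).

So on $U$ one of two families spans a space of dimension at most $k+1$ that contains the constants. The first family consists of the functions $\ell_{xx_0}$ together with $1$. The second consists of the functions $\exp(\ell_{xx_0}/\kappa)$. Linear relations between analytic functions extend from $U$ to $\Theta$, so the same holds on $\Theta$.

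Let $1,\eta_1,\dots,\eta_k$ span this space, and take $h=p(x_0\mid\cdot)$. This gives the formulas in (ii), and $\eta$ is injective by (M2). ∎

## Appendix E. Proof of Theorem 4

**Step I: Compare two posteriors.** Let $\tau=\sup_A|\pi_x(A)-\pi_{x'}(A)|$ and $\Delta=\|f_\pi(x)-f_\pi(x')\|$.

As in (A.1), a hyperplane separates the positive and negative parts of $\pi_x-\pi_{x'}$. Each part has mass $\tau$, and its projection on the unit normal has density at most $K$. So each part has first absolute moment at least $\tau^2/(2K)$ about the hyperplane. Adding the two contributions gives
$$\tau^2\le K\Delta. \tag{E.1}$$

In the two special cases, $r=d\pi_x/d\pi_{x'}$ is a non-decreasing function of $S=\langle v,\theta\rangle$ for a unit vector $v$. Work under $\pi_{x'}$, and put $A_t=\{r>t\}$ and $a_t=\pi_{x'}(A_t)$. Since $r=\int_0^\infty\mathbb I_{A_t}\,dt$,
$$\tau=\tfrac12\,\mathbb E|r-1|\le\int_0^\infty a_t(1-a_t)\,dt .$$
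When $0<a_t<1$, the density bound gives
$$\mathbb E[S\mid A_t]-\mathbb E[S\mid A_t^c]\ge \frac{a_t}{2K}+\frac{1-a_t}{2K}=\frac1{2K}.$$
Hence $\operatorname{Cov}(S,\mathbb I_{A_t})\ge a_t(1-a_t)/(2K)$. Integrating over $t$ gives
$$\tau\le2K\operatorname{Cov}(S,r)\le2K\Delta. \tag{E.2}$$

**Step II: Average over a contour of $\hat f$.** Let $X'$ be a conditionally independent copy of $X$ given $\hat f(X)$. Then
$$\mathbf{Pr}(\theta\in C\mid X)-\mathbf{Pr}(\theta\in C\mid\hat f(X))=\mathbb E\big[\pi_X(C)-\pi_{X'}(C)\mid X\big].$$
So the quantity to be bounded is at most $\mathbb E\tau$, with $\tau$ evaluated at $(X,X')$.

Since $\psi(\hat f(X))=\mathbb E[f_\pi(X)\mid\hat f(X)]$, we have $\mathbb E\Delta^2=2\mathcal E$. Jensen's inequality applied to (E.1) and (E.2) gives the two bounds. ∎
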